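# Martingales That Oscillate in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian's belief in a fixed hypothesis upcrosses an interval of width $\alpha$ at most $1/\alpha$ times in expectation. We ask how much of this bound survives when the hypothesis is picked after the data have been seen. We construct a data stream that carries only one bit of information, yet makes the belief in some hypothesis upcross $\Omega(\alpha^{-1}\sqrt{\ln(1/\alpha)})$ times. This is optimal up to the power of the logarithm: $I$ nats allow only $O((1+I)\alpha^{-1}\ln^3(2/\alpha))$ upcrossings, whereas Pinsker's inequality gives $O(I/\alpha^2)$. If the hypothesis is restricted to a class, then the rate $1/\alpha$ holds for all priors exactly when the class has finite Littlestone dimension $d$. The worst-case price of hindsight is a factor between $\Omega(d)$ and $O(d\ln\ln d)$.

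**Keywords:** martingales, upcrossings, mind changes, Littlestone dimension, mutual information.

## 1 Introduction

The posterior probability of a hypothesis is a martingale with values in $[0,1]$. By Doob's Upcrossing Inequality [Doo53], it upcrosses a given interval of width $\alpha$ at most $1/\alpha$ times in expectation. By Dubins' Inequality [Dub62], it does so $k$ times with probability at most $e^{-\alpha k}$. Leike and Hutter [LH14] construct martingales that attain the sharp forms of these inequalities. Following Davis [Dav13], they also draw a conclusion about learning: frequent large changes of mind are unlikely.

This conclusion concerns one hypothesis, named before any data arrive. It can fail completely for a hypothesis named afterwards. Let $v$ be a sequence of fair coin flips, and let $H$ be the set of sequences that are lexicographically at most the observed $v$. The belief in this set at time $t$ was the binary number $0.v_{t+1}v_{t+2}\ldots$. Almost surely, it upcrosses every interval in $(0,1)$ infinitely often. So a bound for all hypotheses at once must restrict either the class $\mathcal H$ of hypotheses or the information $I$ in the data.

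Two such bounds follow from standard arguments. For a finite class and a given interval, Dubins' Inequality and a union bound give $O((1+\ln|\mathcal H|)/\alpha)$. For arbitrary classes, every upcrossing moves the posterior in total variation, so Pinsker's inequality gives $O(I/\alpha^2)$; see Neyman [Ney13] for this argument. Counting moves cannot improve the exponent $2$, because even a scalar martingale can make of order $\alpha^{-2}$ moves of size $\alpha$ (see [NP24]). Barlow [Bar83] allows the *interval* to be picked in hindsight, but for a single martingale. We know of no earlier bound near the rate $1/\alpha$ for general infinite classes.

The table gives our bounds on the worst-case expected number of upcrossings, up to absolute constants and for small $\alpha$.

| Restriction | Lower bound (Section 3) | Upper bound (Sections 5 and 6) |
|---|---|---|
| Littlestone dimension $d\ge1$ | $d/\alpha$ | $d\ln\ln(d+2)/\alpha$ |
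| Any class of infinite dimension | $\infty$ | none |
| Information at most $I$, where $I\ge1$ | $I\sqrt{\ln(1/\alpha)}/\alpha$ | $I\ln^3(1/\alpha)/\alpha$ |

Thus Doob's rate extends to the classes of finite Littlestone dimension and to no others. Under an information constraint it extends up to a logarithmic factor, and some such factor is necessary.

Both upper bounds use randomized guesses of the belief process (Section 4), an idea we take from the fractional covers of Alon et al. [ABD+21]. Section 5 builds on Littlestone's Standard Optimal Algorithm [Lit88] and on the experts of Ben-David, Pál, and Shalev-Shwartz [BPS09], which guess when that algorithm errs. Related covers yield uniform laws of large numbers for martingales [RST15]. Such covers grow with the time horizon, and our main task there is to remove this dependence. Section 6 uses standard Gaussian shift and small ball arguments, surveyed in [LS01].

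## 2 Beliefs, Classes, and Upcrossings

Let $\Sigma$ be a finite alphabet and let $\Theta$ be a measurable space of *states*. A *prior* $P$ is a joint distribution of a state $\theta\in\Theta$ and a data stream $v\in\Sigma^\omega$. A *hypothesis* is a measurable set $H\subseteq\Theta$, and the *belief* in $H$ is the martingale
$$X^H_t:=P[\theta\in H\mid v_{1:t}].$$
The setting of [LH14, Sec. 7] is the case $\theta=v$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

For a process $X$, let $U^X(a,b)$ be the supremum of all $k$ for which there are times $s_1<t_1<\dots<s_k<t_k$ with $X_{s_i}\le a$ and $X_{t_i}\ge b$. We write $U^H$ for $U^{X^H}$.

**Definition 1 (Upcrossings in hindsight).** For a class $\mathcal H$ of hypotheses and $\alpha>0$,
$$U^*(\alpha):=\sup_{H\in\mathcal H}\ \sup_a\ U^H(a,a+\alpha).$$

This is measurable for every class, since its restriction to a finite horizon depends on finitely many symbols. It is nonincreasing in $\alpha$ and vanishes for $\alpha>1$.

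**Definition 2 (Littlestone dimension [Lit88]).** The empty class has dimension $-1$, and every other class has dimension at least $0$. For $d\ge0$, we have $\operatorname{Ldim}\mathcal H\ge d+1$ iff there is a state $x$ such that both $\{H\in\mathcal H: x\in H\}$ and $\{H\in\mathcal H:x\notin H\}$ have dimension at least $d$.

The *information* $I$ of a prior is the mutual information of $\theta$ and $v$. For finite $\Theta$, with $\mu_t$ the posterior at time $t$,
$$I=\sup_t\ \mathbb E\sum_x\mu_t(x)\ln\frac{\mu_t(x)}{\mu_0(x)}.$$
In general we also take the supremum over finite partitions of $\Theta$. The information is at most the entropy of $\theta$.

## 3 Beliefs That Oscillate in Hindsight

In this section the data are fair coin flips, which drive a sequence of simple random walks. The interval is fixed in advance; only the hypothesis is picked in hindsight.

**Theorem 3 (Oscillating thresholds).** *Let $\Theta=\{0,\dots,2^d-1\}$ and let $\mathcal H$ consist of the sets $\{x:x\le j\}$ for $j\in\Theta$, so that $\operatorname{Ldim}\mathcal H=d$. For all rational $0<a<b<1$ there is a prior with*
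$$\mathbb E\max_{H\in\mathcal H}U^H(a,b)\ \ge\ \frac{ab(1-b)^2}{4}\cdot\frac{d}{b-a}.$$
*In particular, for every $\alpha\le1/2$ there is a prior with $\mathbb E\,U^*(\alpha)\ge cd/\alpha$.*

*Proof.* The binary digits of $\theta$ are generated in $d$ rounds, most significant first. In round $r$, a simple random walk $p$ on $\{0,1/M,\dots,1\}$ runs from $1/2$ until it hits $0$ or $1$. The $r$-th digit is $0$ iff the walk ends at $1$.

In hindsight we pick $H=\{x:x\le\theta\}$. Let $z$ be the number formed by the digits after the $r$-th, and let $f:=(z+1)/2^{d-r}$. If the $r$-th walk ends at $1$, then $X^H=fp$ throughout round $r$. The variable $f$ is independent of this walk and stochastically dominates the uniform distribution on $[0,1]$.

Condition on a value $f>b$, and set $a':=a/f$ and $b':=b/f$. We choose $M$ even and such that all possible $a',b'$ lie on the grid. By the gambler's ruin formula, $p$ completes a first upcrossing of $[a',b']$ with probability at least $a'/(2b')$. After each upcrossing it completes another with probability
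$$\rho=\frac{1-b'}{1-a'}\cdot\frac{a'}{b'},$$
and its conditional probability of ending at $1$ is $b'$. Hence
$$\mathbb E\big[U^p(a',b');\ p\text{ ends at }1\big]\ \ge\ \frac{a'}{2(1-\rho)}=\frac{ab(f-a)}{2f^2(b-a)}\ \ge\ \frac{ab(f-b)}{2(b-a)}.$$
Now use $\mathbb E(f-b)^+\ge(1-b)^2/2$ and sum over the rounds. For the last statement, take $a=1/4$ and $\alpha\le b-a\le1.2\,\alpha$. ∎

**Corollary 4 (Classes of infinite dimension).** *If $\operatorname{Ldim}\mathcal H=\infty$, then for every $\alpha<1$ there is a prior with $\mathbb E\,U^*(\alpha)=\infty$.*

*Proof.* By a theorem of Shelah and Hodges (see [ALMM19]), for every $n$ there are states $x_1,\dots,x_n$ and hypotheses $H_1,\dots,H_n\in\mathcal H$ with $x_i\in H_j$ iff $i\le j$. Fix rational $0<a<b<1$ with $b-a\ge\alpha$. If the data begin with $j$ zeros and a one, continue with the construction of Theorem 3 for $d=2^j$ on such states. Each $j$ contributes at least the same positive constant to the expectation. ∎

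The prior of Theorem 3 has information $d\ln2$ and yields of order $1/\alpha$ upcrossings per bit. The next construction gets more from a single bit. Two blocks of states move one after the other, and in hindsight we orient them so that their moves cancel. This fixes only their *relative* orientation, so their union can take part in the same game again.

**Theorem 5 (One bit beats Doob's rate).** *For every sufficiently small $\alpha$ there are a finite set $\Theta$ and a prior with $I\le\ln2$ such that*
$$\mathbb E\max_{H\subseteq\Theta}U^H\big(\tfrac{1-\alpha}2,\tfrac{1+\alpha}2\big)\ \ge\ \frac{\sqrt{\log_2(1/\alpha)}}{40\,\alpha}.$$
*The maximum may be restricted to hypotheses of prior probability $1/2$.*

*Proof.* First let $\alpha$ be rational. Let $k$ be the largest integer with $k2^{k^2+1}\le1/\alpha$. Set $N:=2^{k^2}$ and $\Theta:=\{1,\dots,N\}\times\{-1,1\}$. We construct a martingale $Y_t\in[-1,1]^N$ with $Y_0=0$, and give the state $(i,s)$ probability $(1+sY_\infty(i))/(2N)$ conditionally on $v$. Then
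$$\mu_t(i,s)=\frac{1+sY_t(i)}{2N}\le2\mu_0(i,s),$$
so $I\le\ln2$. For $h\in\{-1,1\}^N$, the hypothesis $H_h:=\{(i,h_i):i\le N\}$ has belief
$$X_t^{H_h}=\frac12+\frac1{2N}\sum_ih_iY_t(i).\tag{1}$$

There are rounds $n=0,\dots,k^2-1$, after which $Y$ stays constant. In round $n$ the coordinates are grouped into dyadic blocks of length $2^n$. Each block $A$ has an orientation $h^A\in\{-1,1\}^A$ that is known at the start of the round. In round $0$ all orientations are $+1$.

The blocks move one at a time, from left to right. Call $i\in A$ *free* if $|Y(i)|<1$ when the move of $A$ begins. During this move, a simple random walk $W$ with step size $1/M$ runs from $0$ until it hits a value $\epsilon_A\in\{-1,1\}$. Each free $Y(i)$ is displaced by $h^A_iW/k$. All coordinates are multiples of $1/k$ between moves, so they stay in $[-1,1]$.

For the next round, sibling blocks $A$ (left) and $B$ (right) are merged with orientation
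$$h^{A\cup B}:=(h^A,\ -\epsilon_A\epsilon_Bh^B).$$
Let $h$ be the orientation of the full block after the last round, and let $H:=H_h$. The restriction of $h$ to any block $A$ is $\pm h^A$.

Let $S$ be a simple random walk on $\mathbb Z$, started at $0$ and stopped at $\pm k$. Set $u_n:=P[|S_n|<k]$. From $k^2(1-u_n)\le\mathbb E S_n^2\le n$ we get $u_n\ge1-n/k^2>0$.

*Claim 1: At the start of round $n$, in each block $A$ the empirical distribution of the values $h^A_iY(i)$ is the law of $S_n/k$. This also holds for $n=k^2$, after the last round.*

The case $n=0$ is clear. The law of $S_n$ is symmetric, so reversing the orientation of $B$ does not change the distribution of its values before its move. In the orientation $h^{A\cup B}$, the free values of $A$ move by $\epsilon_A/k$ and those of $B$ move by $-\epsilon_A/k$. Together they have the law of $S_{n+1}/k$.

*Claim 2: While a left sibling $A$ moves in round $n$, we have $X^H=\frac12\pm r_nW$ with a sign that is constant during the move, where $r_n:=u_n2^n/(2kN)\ge\alpha$.*

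When the move begins, each finished pair and each block that has not yet moved contributes zero to the sum in (1), by Claim 1. The block $A$ has $u_n2^n$ free coordinates. This is a positive integer, so $r_n\ge1/(2kN)\ge\alpha$.

*Claim 3: During this move, the expected number of crossings of $[\frac{1-\alpha}2,\frac{1+\alpha}2]$, in either direction, is at least $r_n/(2\alpha)$.*

Whatever the sign in Claim 2, these are the crossings of $[-\delta,\delta]$ by $W$, where $\delta:=\alpha/(2r_n)\le1/2$. Choose $M$ so that $\delta$ lies on the grid for every $n$. The walk reaches $\pm\delta$ almost surely, and each further crossing succeeds with probability $(1-\delta)/(1+\delta)$. The expected number is therefore $(1-\delta)/(2\delta)\ge r_n/(2\alpha)$.

Round $n$ has $N/2^{n+1}$ left siblings. So the expected total number of crossings is at least
$$\sum_{n<k^2}\frac N{2^{n+1}}\cdot\frac{r_n}{2\alpha}=\sum_{n<k^2}\frac{u_n}{8k\alpha}\ \ge\ \frac k{16\alpha}.$$
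A path with $m$ crossings has at least $(m-1)/2$ upcrossings, which gives the lower bound $k/(32\alpha)-1/2$. Finally, $k\sim\sqrt{\log_2(1/\alpha)}$ as $\alpha\to0$. For irrational $\alpha$, use a slightly larger rational number. ∎

**Corollary 6 (Many bits).** *For every $I_0\ge1$ and all $\alpha$ below an absolute constant, there is a prior on a finite set $\Theta$ with $I\le I_0$ such that, for $\mathcal H=2^\Theta$,*
$$\mathbb E\,U^*(\alpha)\ge cI_0\,\alpha^{-1}\sqrt{\ln(1/\alpha)}.$$

*Proof.* Let $n:=\max\{1,\lfloor I_0/2\rfloor\}$. Run $n$ independent copies of Theorem 5 for width $2\alpha$, one after the other. After copy $r<n$, reveal a fair bit $b_r$. The state consists of the states $\theta_1,\dots,\theta_n$ of the copies and these bits. The posterior is at most $2^{2n-1}$ times the prior, so $I\le I_0$.

Let $H_r$ be the hypothesis picked in copy $r$, and let $\bar b_r$ be the revealed value of $b_r$. Put a state in $H$ iff $\theta_r\in H_r$, where $r$ is the first index with $b_r\ne\bar b_r$, or $r=n$ if there is none. Every $H_r$ has prior probability $1/2$. Hence $X^H=\frac14+\frac12X^{H_r}$ during copy $r<n$, and $X^H=X^{H_n}$ during copy $n$. Each upcrossing counted in any copy is thus an upcrossing of $[\frac{1-\alpha}2,\frac{1+\alpha}2]$ by $X^H$. ∎

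## 4 Upper Bounds from Tracking

By monotone convergence, it suffices to prove upper bounds for a finite horizon $T$, with constants independent of $T$. Each of the finitely many strings $v_{1:T}$ has a maximizing hypothesis, so we may take $\mathcal H$ finite. We may then take $\Theta$ finite by passing to the atoms of $\mathcal H$. These steps increase neither $\operatorname{Ldim}\mathcal H$ nor $I$.

Next we make the beliefs continuous. Take a Brownian motion $B$ on $[0,T]$ with its usual filtration $(\mathcal F_s)$. Generate $v_t$, with the correct conditional law, as a function of $v_{1:t-1}$ and $B_t-B_{t-1}$. Then $\mu_s:=\mathbb E[\mu_T\mid\mathcal F_s]$ is a continuous martingale of probability vectors that agrees with the posterior at integer times. Passing to $X^H_s:=\mu_s(H)$ can only add upcrossings. We work in this setting from now on.

**Definition 7 (Tracker).** Enlarge $(\mathcal F_s)$ by a random seed that is independent of $\mathcal F_T$. A *tracker* is a process $Z=M+A$ adapted to the enlarged filtration, where $M$ is a continuous local martingale and $A$ is a right-continuous step process. We write $\kappa$ for a finite $\mathcal F_T$-measurable bound on its number of jumps. Its *success probability at precision* $\zeta$ is
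$$\pi:=\min_{H\in\mathcal H}P\Big[\sup_s|Z_s-X^H_s|\le\zeta\ \Big|\ \mathcal F_T\Big].$$

About half of the upcrossings of width $w$ by a continuous martingale extend to upcrossings of width $2w$. A tracker transfers this fact to all hypotheses at once.

**Lemma 8 (Doubling the width).** *Let $0<w\le1$, $0<\gamma\le1/10$, and $\zeta:=\gamma w$. For every tracker there is an $\mathcal F_T$-measurable $K\ge1$ with $\mathbb EK\le3/\zeta$ such that, almost surely,*
$$wU^*(w)\le(1+C\gamma)\,2wU^*(2w)+\frac{Cw}\gamma\Big(1+\kappa+\ln\frac K\pi\Big),$$
*where $\pi$ is the success probability at precision $\zeta$.*

*Proof.* For $z\in\zeta\mathbb Z\cap[0,2]$, define
$$z':=z+w-3\zeta,\qquad z'':=z+2w+2\zeta,\qquad p:=\frac{z'-z}{z''-z}=\frac{1-3\gamma}{2+2\gamma}.$$
A gambler starts with capital $1$ and follows the upcrossings of $[z,z']$ by $Z$, using the usual stopping times. Whenever one is completed at a time $\sigma$ that is not a jump time, so that $Z_\sigma=z'$, she opens a bet. She closes it at the first time $\tau$ at which $Z$ reaches $z$ or $z''$, $Z$ jumps, or time runs out. The bet multiplies her capital by
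$$1-\gamma\,\frac{M_\tau-M_\sigma}{z''-z}.$$
This factor has conditional mean $1$ and is at least $1-\gamma(1-p)>0$. The bets do not overlap, so by Fatou's lemma the final capital $K_z$ satisfies $\mathbb EK_z\le1$.

Call an upcrossing *good* if it opens a bet that closes at $z$ without a jump. Its factor is $1+\gamma p$. Of the other upcrossings, at most $\kappa$ open no bet, and at most $\kappa+1$ have their bet closed by a jump or at time $T$. The rest extend to disjoint upcrossings of $[z,z'']$. So the number of upcrossings that are not good is at most
$$m:=U^Z(z,z'')+2\kappa+1.$$
With $\lambda_1:=\ln(1+\gamma p)$ and $\lambda_2:=-\ln(1-\gamma(1-p))$, we obtain
$$\ln K_z\ge\lambda_1U^Z(z,z')-(\lambda_1+\lambda_2)m.$$
Both $\lambda_1$ and $\lambda_2$ equal $\gamma/2+O(\gamma^2)$, and $\lambda_1\ge\gamma/4$. With $K':=1+\sum_zK_z$, this gives for every $z$
$$U^Z(z,z')\le(2+C\gamma)\big(U^Z(z,z'')+2\kappa+1\big)+\frac4\gamma\ln K'.\tag{2}$$

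Set $K:=\mathbb E[K'\mid\mathcal F_T]$, so that $\mathbb EK\le2+2/\zeta\le3/\zeta$. Fix the Brownian path, a hypothesis $H$, and $a\in[0,1]$. By averaging, there is a seed for which $Z$ stays within $\zeta$ of $X^H$ and $K'\le K/\pi$. For this seed and the grid point $z\in[a+\zeta,a+2\zeta)$,
$$U^H(a,a+w)\le U^Z(z,z')\quad\text{and}\quad U^Z(z,z'')\le U^H(z+\zeta,z+\zeta+2w)\le U^*(2w).$$
Insert these into (2), maximize over $H$ and $a$, and multiply by $w$. ∎

The proof uses only that the $X^H$ are finitely many continuous processes with values in $[0,1]$.

## 5 Application to Littlestone Classes

Our tracker follows a simple guess for $H$ and replaces it at most $d$ times. It must guess when to do so, and there may be arbitrarily many time steps to choose from. The martingale property helps here. A hypothesis that has moved away from the guess stays away with some probability, and then its departure time can be found by binary search. A class of small dimension has no room for too many such departures.

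**Lemma 9 (Tracking a Littlestone class).** *Let $\operatorname{Ldim}\mathcal H\le d$, where $d\ge1$, and let $0<\zeta\le1/10$. There is a tracker with $\kappa=d$ whose success probability at precision $\zeta$ satisfies*
$$\ln\mathbb E[1/\pi]\le Cd\,\big(\ln\ln(d+2)+\ln(1/\zeta)\big).$$

*Proof.* We use the parameters
$$L:=2\lceil\log_2(d/\zeta)\rceil+10,\qquad g:=\frac\zeta{2L},\qquad q:=\lceil32/g^2\rceil,\qquad\lambda:=1-\frac1{8q}.$$
They satisfy $\lambda^q\ge7/8$. Since $8q\le2^{11}L^2/\zeta^2$ and $2^L\ge2^{L/2}\cdot32d/\zeta$, they also satisfy
$$2(8q)^d\le2^{2^L}.\tag{3}$$

A *decision tree* is a finite binary tree whose inner nodes are labeled by states. At a node labeled $x$, a hypothesis $H$ branches according to whether $x\in H$. The *value* of a tree on $\mathcal V\subseteq\mathcal H$ is the sum of $\lambda^{\text{depth}}$ over the leaves reached by members of $\mathcal V$. Let $R(\mathcal V)$ be the maximal value. The maximum exists because queries that do not split the hypotheses reaching them can be deleted. Clearly $R$ is monotone.

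*Claim 1: For nonempty $\mathcal V$ the following hold.*

- *(a) $1\le R(\mathcal V)\le(8q)^{\operatorname{Ldim}\mathcal V}$.*
- *(b) If the leaves of a tree of depth at most $m$ partition $\mathcal V$ into classes $\mathcal V_j$, then $\sum_jR(\mathcal V_j)\le\lambda^{-m}R(\mathcal V)$.*
- *(c) There is a measure $\nu$ on $\mathcal V$ with $\nu(\mathcal V)=R(\mathcal V)$ and $\nu(\mathcal V')\le R(\mathcal V')$ for all $\mathcal V'\subseteq\mathcal V$.*

For (a), let $D:=\operatorname{Ldim}\mathcal V$ and $\rho:=\lambda/(1-\lambda)=8q-1$. The one-leaf tree has value $1$. By induction on the tree, every value is at most $\rho^D$: one side of the root query is empty or has dimension less than $D$, and $\lambda(\rho^D+\rho^{D-1})=\rho^D$. For (b), attach an optimal tree to each leaf. For (c), pick one hypothesis at each reached leaf of an optimal tree and give it mass $\lambda^{\text{depth}}$.

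The tracker runs in *stages*. A stage starts at a stopping time $\sigma$ with a nonempty class $\mathcal V$ that is known at that time. The first stage has $\sigma=0$ and $\mathcal V=\mathcal H$. Let $G$ be the set of states $x$ for which $\{H\in\mathcal V:x\in H\}$ has the same dimension as $\mathcal V$. By Definition 2,
$$\operatorname{Ldim}\{H\in\mathcal V:x\in H\triangle G\}<\operatorname{Ldim}\mathcal V\quad\text{for every }x.\tag{4}$$
The *error* $e_s(H):=\mu_s(H\triangle G)$ is a continuous martingale from time $\sigma$ on. We use the levels $y_l:=\zeta/2+lg$ for $l=0,\dots,L$, so that $y_L=\zeta$.

The stage maintains a *pool*, initially $\mathcal V$. An *alarm* occurs as soon as some hypothesis in the pool has error at least $\zeta$. At an alarm, let $\mathcal W_l$ be the set of hypotheses in the pool with error at least $y_l$, and let
$$\beta_l:=\frac{R(\mathcal W_l)}{2R(\mathcal V)}\le\frac12.$$
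There is an $l<L$ with $\beta_{l+1}\ge\beta_l^2$. Otherwise $\beta_L<2^{-2^L}$, which contradicts (3) and Claim 1(a). Take the least such $l$. We call $\mathcal W_l$ the *batch* and $\mathcal W_{l+1}$ the *core* of the alarm, and remove the batch from the pool.

The alarm has *type* $(l,n)$, where $n\ge1$ is defined by $2^{-n-1}<\beta_l\le2^{-n}$. Thus
$$R(\text{batch})\le2^{1-n}R(\mathcal V),\qquad R(\text{core})\ge\tfrac12\,4^{-n}R(\mathcal V).\tag{5}$$

*Claim 2: The number $k$ of alarms of type $(l,n)$ satisfies $\mathbb E[k^3\mid\mathcal F_\sigma]\le C\,2^{12n}g^{-6}$.*

All expectations in this paragraph and the next three are conditional on $\mathcal F_\sigma$. Let $Q=2^m$ be the least power of two with $Q\ge64\cdot16^n/g^2$. Consider the first $\min\{k,Q\}$ alarms of this type, at times $s_1<s_2<\cdots$. Let $\nu_i$ be the measure from Claim 1(c) for the $i$-th core; it is known at time $s_i$.

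A member $H$ of the $i$-th core *persists* if $e_s(H)>y_l+g/2$ for all $s\ge s_i$. Its error starts at $y_l+g$ or more and is bounded by $1$. By optional stopping, it persists with probability at least $g/2$ given $\mathcal F_{s_i}$. Let $\Pi$ be the sum over $i$ of the $\nu_i$-mass of the persistent members. By (5),
$$\mathbb E\,\Pi\ \ge\ g\,4^{-n-1}R(\mathcal V)\;Q\,P[k\ge Q].\tag{6}$$

Now fix the Brownian path, and let $H$ be a persistent member of the $i$-th core. For $j<i$ we have $e_{s_j}(H)<y_l$, because $H$ was not removed at time $s_j$. For $j\ge i$ we have $e_{s_j}(H)>y_l+g/2$. To test whether $i\le j$, query $q$ independent samples from $\mu_{s_j}$ and compare the fraction that lies in $H\triangle G$ with $y_l+g/4$. By Chebyshev's inequality, this test errs with probability at most $4/(qg^2)\le1/8$. A binary search with fresh samples therefore finds $i$ with probability at least $(7/8)^m$, using at most $mq$ queries.

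By averaging, some deterministic decision tree of depth at most $mq$, with an index written at each leaf, assigns the correct index to a mass of at least $(7/8)^m\Pi$. By Claim 1(c), the correctly assigned mass at a leaf is at most $R$ of the subclass of $\mathcal V$ that reaches it. Claim 1(b) yields
$$\Pi\le(8/7)^m\lambda^{-mq}R(\mathcal V)\le(8/7)^{2m}R(\mathcal V)\le\sqrt Q\,R(\mathcal V).$$
Together with (6), this gives $P[k\ge Q]\le4^{n+1}/(g\sqrt Q)\le1/2$. The same argument applies, conditionally on the past, to each subsequent group of $Q$ alarms of this type. Hence $P[k\ge jQ]\le2^{-j}$ for all $j$, which proves the claim.

We now specify the tracker's behavior during a stage. It outputs $Z_s=\mu_s(G)$. With probability $1/2$ it decides never to leave the stage. Otherwise it picks a triple $(l,n,i)$ with $0\le l<L$ and $n,i\ge1$, each with overall probability
$$\frac{2^{-n}}{2L\,i(i+1)}.$$
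If an $i$-th alarm of type $(l,n)$ occurs, say at time $s$, the tracker draws a state $x$ from $\mu_s$. It then starts a new stage, with fresh randomness, for the class
$$\mathcal V_x:=\{H\in\text{batch}:x\in H\triangle G\}.$$
If $\mathcal V_x$ is empty, it keeps $G$ forever. By (4), it jumps at most $d$ times.

For $H\in\mathcal V$, let $\pi(H)$ be the probability, given $\mathcal F_T$, that this procedure stays within $\zeta$ of $X^H$ on $[\sigma,T]$.

*Claim 3: With $\Lambda:=Cg^{-10}$ for a sufficiently large $C$, and $D:=\operatorname{Ldim}\mathcal V$,*
$$\mathbb E\Big[\max_{H\in\mathcal V}1/\pi(H)\ \Big|\ \mathcal F_\sigma\Big]\le\Lambda^{D+1}R(\mathcal V)^{14}.$$

We use induction on $D$. If $D=0$, then $\mathcal V=\{G\}$ and $\pi(G)=1$. Let $D\ge1$. Before $H$ leaves the pool, $|\mu_s(G)-X^H_s|\le e_s(H)<\zeta$. So $\pi(H)\ge1/2$ if $H$ never leaves.

Suppose $H$ leaves at the $i$-th alarm of type $(l,n)$, at time $s$. Write $\pi_x$ for the success probabilities of the stage started at $s$ with $\mathcal V_x$. Then
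$$\pi(H)\ge\frac{2^{-n}}{2L\,i(i+1)}\sum_{x\in H\triangle G}\mu_s(x)\pi_x(H).$$
Since $\mu_s(H\triangle G)\ge g$, the Cauchy–Schwarz inequality gives
$$\frac1{\pi(H)}\le\frac{2L\,2^n\,i(i+1)}{g^2}\sum_x\mu_s(x)\max_{H'\in\mathcal V_x}\frac1{\pi_x(H')},$$
where an empty maximum is $0$. By (4), (5), and the induction hypothesis, the last sum has expectation at most $\Lambda^D(2^{1-n}R(\mathcal V))^{14}$ given $\mathcal F_s$.

We bound the maximum over $H$ by the sum over all alarms, and use $\sum_{i\le k}i(i+1)\le2k^3$ and Claim 2. The expectation in Claim 3 is then at most
$$2+CL^2g^{-8}\,\Lambda^DR(\mathcal V)^{14}\sum_{n\ge1}2^{n+12n-14n}.$$
Since $L\le1/g$, this proves the claim.

For the first stage, Claims 1(a) and 3 give $\mathbb E[1/\pi]\le\Lambda^{d+1}(8q)^{14d}\le g^{-Cd}$. Finally, $\ln(1/g)\le C(\ln\ln(d+2)+\ln(1/\zeta))$. ∎

**Theorem 10 (Dubins' Inequality in hindsight).** *Let $\operatorname{Ldim}\mathcal H\le d$, where $d\ge1$. For every prior, every $0<\alpha\le1$, and every $k$,*
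$$P[U^*(\alpha)\ge k]\le\exp\big(Cd\ln\ln(d+2)-c\alpha k\big),\qquad\mathbb E\,U^*(\alpha)\le\frac{Cd\ln\ln(d+2)}\alpha.$$

*Proof.* Let $w$ range over the numbers $\alpha,2\alpha,4\alpha,\dots$ that are at most $1$, so that $\sum_w\sqrt w<4$. For each $w$, apply Lemma 8 with $\gamma=\sqrt w/10$ to the tracker of Lemma 9. Let $\Xi_w:=K/\pi\ge1$. The product of the factors $1+C\gamma$ is bounded, and $U^*$ vanishes at widths above $1$. Hence
$$\alpha U^*(\alpha)\le Cd+C\sum_w\sqrt w\,\ln\Xi_w.$$
By the Cauchy–Schwarz inequality,
$$\ln\mathbb E\,\Xi_w^{1/2}\le Cd\,\big(\ln\ln(d+2)+\ln(1/w)\big).$$
For small enough $c$, Hölder's inequality with weights $\sqrt w/4$ now gives
$$\mathbb E\,e^{c\alpha U^*(\alpha)}\le e^{Cd}\prod_w\big(\mathbb E\,\Xi_w^{1/2}\big)^{\sqrt w/4}\le e^{Cd\ln\ln(d+2)}.$$
The two bounds follow from Markov's and Jensen's inequalities. ∎

Together with Corollary 4, this determines the classes to which Doob's rate extends.

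**Corollary 11 (Dichotomy).** *If $\operatorname{Ldim}\mathcal H$ is finite, then $\alpha\,\mathbb E\,U^*(\alpha)$ is bounded over all priors and all $\alpha$. Otherwise, for every $\alpha<1$ it is infinite for some prior.*

## 6 Application to Bounded Information

We now allow all hypotheses. We write their beliefs as linear functionals of one vector-valued martingale, and let the tracker guess the functional.

We need two standard facts about a Gaussian vector $\xi$ in $\mathbb R^n$ with independent centered coordinates of variance $\eta$ (see [LS01]).

- *Šidák's inequality.* For countably many symmetric slabs, the probability that $\xi$ lies in all of them is at least the product of the individual probabilities.
- *The shift inequality.* For a symmetric Borel set $E$, we have $P[\xi-h\in E]\ge e^{-|h|^2/(2\eta)}P[\xi\in E]$.

**Lemma 12 (Tracking linear functionals).** *Suppose $X^H_s=X^H_0+\langle h_H,Y_s\rangle$ for all $H\in\mathcal H$, where $Y$ is a continuous martingale in $\mathbb R^n$ with $Y_0=0$ and the vectors $h_H$ are $\mathcal F_T$-measurable. Let $D\ge1$ bound both $\mathbb E|Y_T|^2$ and $\mathbb E\max_H|h_H|^2$. For every precision $0<\zeta\le1/10$ there is a tracker with*
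$$\mathbb E[\kappa+\ln(1/\pi)]\le CD/\zeta.$$

*Proof.* Let $\eta:=\zeta/16$ and $r_j:=2^{-j}\sqrt\eta$ for $j\ge0$. The *$j$-times* are $0$ and the successive times at which $Y$ is at distance $r_j$ from its position at the previous $j$-time. By orthogonality of increments, the number $N_j$ of positive $j$-times satisfies $\mathbb EN_j\le4^jD/\eta$.

Write $s_j$ for the last $j$-time up to $s$. For $j\ge1$, the vectors $Y_{s_j}-Y_{s_{j-1}}$ have norm at most $3r_j$. As $s$ varies, they take at most $N_j+N_{j-1}$ nonzero values. Let
$$E:=\big\{z\in\mathbb R^n:\ |\langle z,Y_{s_j}-Y_{s_{j-1}}\rangle|\le3\eta\,2^{-j/2}\text{ for all }s\text{ and all }j\ge1\big\}.$$
Since $Y_{s_j}\to Y_s$, summing over $j$ shows that
$$|\langle z,Y_s-Y_{s_0}\rangle|\le8\eta\qquad\text{for all }z\in E\text{ and all }s.\tag{7}$$

Let $\xi$ be a Gaussian vector as above, independent of $\mathcal F_T$. Given $\mathcal F_T$, it lies in each slab of level $j$ with probability at least $1-e^{-2^{j-1}}$. By Šidák's inequality,
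$$\mathbb E\big[-\ln P[\xi\in E\mid\mathcal F_T]\big]\le2\sum_{j\ge1}e^{-2^{j-1}}\,\mathbb E[N_j+N_{j-1}]\le CD/\eta.\tag{8}$$

The tracker starts at a uniform point of $[0,1]$ and moves like $\langle\xi,Y_s\rangle$. At each positive $0$-time it also jumps by $\pm8\eta$, with an independent fair sign. Thus $\kappa=N_0$.

Suppose that $\xi-h_H\in E$ and that $|Z-X^H|\le8\eta$ at some $0$-time. By (7), the distance stays at most $16\eta=\zeta$ until the next $0$-time. There, at least one of the two signs brings it back to at most $8\eta$. By the shift inequality,
$$\pi\ \ge\ 8\eta\cdot2^{-N_0}\cdot e^{-\max_H|h_H|^2/(2\eta)}\cdot P[\xi\in E\mid\mathcal F_T].$$
Take logarithms and expectations, and use (8). ∎

**Theorem 13 (Doob's Inequality for all hypotheses).** *For every prior, every class $\mathcal H$, and every $0<\alpha\le1$,*
$$\mathbb E\,U^*(\alpha)\le C\,(1+I)\,\frac{\ln^3(2/\alpha)}\alpha.$$

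*Proof.* Discard the states of prior probability zero. Consider the pairs $(x,j)$ with $j\ge0$ and $m_{x,j}:=2^j\mu_0(x)\le1$. For every $j\ge0$, let $\tau_{x,j}$ be the first time at which $\mu_s(x)\ge2^j\mu_0(x)$, or $\infty$ if there is none. Define
$$Y_s(x,j):=\frac{\mu_{s\wedge\tau_{x,j+1}}(x)-\mu_{s\wedge\tau_{x,j}}(x)}{\sqrt{m_{x,j}}},\qquad h_H(x,j):=\sqrt{m_{x,j}}\;\mathbf 1[x\in H,\ \tau_{x,j}\le T].$$
Then $Y$ is a continuous martingale, and $X^H_s=X^H_0+\langle h_H,Y_s\rangle$ by telescoping. Between $\tau_{x,j}$ and $\tau_{x,j+1}$, the process $\mu_s(x)$ stays in $[0,2m_{x,j}]$. So both $|Y_T|^2$ and $|h_H|^2$ are at most
$$\Gamma:=\sum_{x,j}m_{x,j}\mathbf 1[\tau_{x,j}\le T]\le2\sum_x\sup_s\mu_s(x).$$

Doob's maximal inequality [Doo53] states that a nonnegative martingale $\rho$ satisfies
$$\mathbb E\sup_s\rho_s\le\tfrac e{e-1}\big(1+\mathbb E\,\rho_T\ln^+\rho_T\big).$$
We apply it to $\rho_s=\mu_s(x)/\mu_0(x)$ and use $\rho\ln^+\rho\le\rho\ln\rho+1/e$. This gives $\mathbb E\,\Gamma\le5(1+I)=:D$.

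Let $J:=\lceil\log_2(2/\alpha)\rceil$ and $\gamma:=1/(10J)$. For $w\le1$, Lemmas 8 and 12 and Jensen's inequality give
$$\mathbb E[wU^*(w)]\le(1+C/J)\,\mathbb E[2wU^*(2w)]+CDJ^2.$$
After at most $J$ doublings of $\alpha$, the width exceeds $1$. Hence $\mathbb E[\alpha U^*(\alpha)]\le CDJ^3$. ∎

**Corollary 14 (Finitely many states).** *If $|\Theta|=N\ge2$ and $\mathcal H=2^\Theta$, then $\mathbb E\,U^*(\alpha)\le C(\ln N)^4/\alpha$ for all $\alpha>0$.*

*Proof.* Since $I\le\ln N$, the proof of Theorem 13 covers all widths $w\ge N^{-2}$. For smaller widths, apply Lemma 8 with $\gamma=\sqrt w/10$ to the tracker that follows a uniformly random hypothesis. It has $\kappa=0$ and $\pi\ge2^{-N}$. The resulting terms $C\sqrt w\,(N+\ln(1/w))$ have a bounded sum over $w=2^j\alpha<N^{-2}$. ∎

For comparison, the union bound over these $2^N$ hypotheses gives $O(N/\alpha)$.

**Remark 15 (Vector-valued martingales).** Let $(Y_t)$ be a martingale on $\Sigma^\omega$ with values in the Euclidean unit ball of $\mathbb R^n$. The reductions of Section 4, Lemma 12 with $D=1$, and the last paragraph of the proof of Theorem 13 apply to the processes $(1+\langle h,Y_t\rangle)/2$. Hence, in every dimension,
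$$\mathbb E\sup_{|h|\le1}\ \sup_a\ U^{\langle h,Y\rangle}(a,a+\alpha)\le C\,\frac{\ln^3(2/\alpha)}\alpha\qquad(0<\alpha\le1).$$
The martingale $Y/\sqrt N$ from Theorem 5 shows that the exponent $3$ cannot be replaced by any number below $1/2$.

## 7 Conclusion

We studied how far the bound on upcrossings of a belief extends when the hypothesis is picked after the fact. Doob's rate and Dubins' exponential tail extend to every class of finite Littlestone dimension (Theorem 10), and no prior-independent bound on the expectation holds for any other class (Corollary 4). For unrestricted hypotheses, the worst case is linear in the information and, up to logarithms, linear in $1/\alpha$ (Corollary 6 and Theorem 13). A single bit already suffices to exceed Doob's rate by an unbounded factor (Theorem 5).

Two gaps remain. We do not know whether the factor $\ln\ln d$ in Theorem 10 is needed, and we have only located the power of $\ln(1/\alpha)$ between $1/2$ and $3$. Moreover, our bounds count crossings of an interval that does not move over time. We leave open the corresponding question for the $\alpha$-alternations of [Dav13, LH14], whose target levels may drift.
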